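# Matching Observations to Distributions: The Polynomial Price of Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unlabeled pool holds $n$ independent draws from each of $k$ known distributions. The maximum likelihood estimator (MLE) of the labels is a maximum weight matching. We determine how many more mismatches it can make than the best estimator. If some estimator makes $m\ge1$ mismatches in expectation, then the MLE makes $\tilde{\mathcal O}(\sqrt{km})$ when $n=1$, and $\tilde{\mathcal O}(m+k^{1/3}m^{2/3})$ when $n\ge2$. Nothing is assumed about the distributions. Both exponents are attained, for every $n$. Thus a second observation per distribution improves the worst-case exponent, and further observations do not.

## I. Introduction

A pool of $N=nk$ observations contains $n$ draws from each of $k$ known distributions, and the labels have been lost. Chewi, Yang, Ghosh, Parekh and Ramchandran [1] recover the labels by maximum likelihood, using the Hungarian algorithm. They bound the number of mismatches in terms of the separation of the distributions and the fluctuations of their likelihood ratios.

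The MLE maximizes the probability that *every* label is right. When that probability is negligible, this says little about how many labels are wrong. We therefore ask: if the pool can be matched with $m$ mistakes, how many can the MLE make, and does the answer depend on $n$?

Up to logarithmic factors, the answer is $\sqrt{km}$ for $n=1$ and $m+k^{1/3}m^{2/3}$ for every $n\ge2$. The upper bounds follow from an inequality between the error of the MLE and the entropy of the posterior.

Here is the intuition, which the proof makes precise. If the entropy is about $m$, the errors of the MLE form long chains in which each step is nearly forced. If there are $M$ errors, the chains can branch or merge only about $m$ times. Independence forces about $M^2/k$ collisions, so $M\lesssim\sqrt{km}$. When $n\ge2$, two observations from one distribution may both continue a chain. This confines the chains to a fraction $m/M$ of the distributions, and gives $M^3\lesssim km^2$.

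We now compare with earlier work. The case $n=1$ contains the bipartite planted matching models. For i.i.d. edge weights, the threshold of the MLE for almost exact recovery is known to be optimal in the standard sparse and dense models [2], [3]. The MLE and the Bayes rule are compared numerically in [4], and a randomized MLE for Bernoulli weights is analyzed in [5]. Error exponents in Gaussian models appear in [6], [7].

Schwengber and Oliveira [8] treat geometric models with general noise by least squares. They note that dependence among the weights makes a general theory of the MLE difficult. Our bounds allow arbitrary dependence among the likelihood ratios of an observation. They cover these geometric models after conditioning on the original points. We know of no earlier assumption-free comparison of this kind.

### A. Organization of the Paper

Section II fixes the model and recalls two counting bounds. Subsection III-A states the results, Subsection III-B describes the extremal example, and Subsection III-C contains the proofs.

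### B. Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le C(\ln N)^Cb$, for a universal constant $C$. A *path* has distinct vertices. We put $[k]=\{1,\dots,k\}$.

## II. The Matching Problem

### A. Setting & Notation

Let $k\ge2$. Let $P_1,\dots,P_k$ have densities $p_1,\dots,p_k$ on a standard Borel space $\mathcal X$. We call their indices *classes*. Let $\Theta$ be the set of maps $[N]\to[k]$ taking each value $n$ times. For an unknown $\theta^*\in\Theta$, we observe independent $X_i\sim P_{\theta^*(i)}$.

Let $M(\theta)=|\{i:\theta(i)\ne\theta^*(i)\}|$. Let $M^*$ be the least value of $\mathbb EM(\tilde\theta)$ over all estimators $\tilde\theta\in[k]^N$ when $\theta^*$ is uniform. Requiring $\tilde\theta\in\Theta$ would at most double $M^*$.

By symmetry we may fix $\theta^*$ in the analysis, and we write $c(i)=\theta^*(i)$. Put
$$A_{jl}=\frac{p_l}{p_j},\qquad w(\theta)=\prod_iA_{c(i)\theta(i)}(X_i),\qquad Z=\sum_{\theta\in\Theta}w(\theta),\qquad H=1+\mathbb E\ln Z .$$
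Then $H-1$ is the conditional entropy of $\theta^*$ given $X$. An MLE $\hat\theta$ is any maximizer of $w$.

The *error graph* of $\theta$ has an arc $c(i)\to\theta(i)$ for each mismatch. It decomposes into simple cycles. For $\hat\theta$, each cycle has likelihood ratio at least $1$, so there are at most $\log_2Z$ cycles.

### B. Review of Two Counting Bounds

**Theorem 1** (Gurvits [9]). *If $C$ is a nonnegative square matrix and $F$ is doubly stochastic, then*
$$\ln\operatorname{per}C\ge\sum_{i,i'}\Big[F_{ii'}\ln\frac{C_{ii'}}{F_{ii'}}+(1-F_{ii'})\ln(1-F_{ii'})\Big].$$

**Theorem 2** (Schrijver [10]). *A loopless multigraph with degrees $2e_j$ has at least $\prod_j2^{-e_j}\binom{2e_j}{e_j}$ Eulerian orientations.*

The last product is at least $\prod_j(3/2)^{(e_j-1)_+}$. In a balanced digraph (in-degrees equal out-degrees), Eulerian orientations correspond to balanced sets of arcs, by reversal.

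## III. Statistical Guarantees

### A. Mismatch Bounds

Let $\gamma=1$ if $n=1$, and $\gamma=2$ if $n\ge2$.

**Theorem 3.** *For all $P_1,\dots,P_k$ and every MLE,*
$$\mathbb EM(\hat\theta)\preceq H+k^{1/(\gamma+1)}H^{\gamma/(\gamma+1)} .$$

**Corollary 1.** *With $m=1+M^*$,*
$$\mathbb EM(\hat\theta)\preceq\begin{cases}\sqrt{km},&n=1,\\ m+k^{1/3}m^{2/3},&n\ge2.\end{cases}$$

In particular, the MLE is within a polylogarithmic factor of optimal whenever one mismatch per distribution is unavoidable. Below that level, the polynomial loss really occurs.

**Theorem 4.** *There is a constant $L_*$ such that, for all $n\ge1$ and all integers $L_*\le L\le k^{1/12}$, there are distributions on a finite set for which every MLE satisfies*
$$M^*\lesssim k/L^{\gamma+1},\qquad \mathbb EM(\hat\theta)\gtrsim k/L^{\gamma}.$$

So Corollary 1 is sharp up to logarithms for $m$ down to $k^{5/6}$ when $n=1$, and down to $k^{3/4}$ when $n\ge2$. We make no sharpness claim for smaller $m$, and we have not optimized the logarithms.

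### B. An Extremal Example

Let $d=L^{\gamma-1}$. Take $m=\lfloor k/(2L^2d)\rfloor$ *special* classes and $B=k-m$ *ordinary* classes, and put $\xi=m^{-1/2}$. In the table, $j,l$ are ordinary, $s$ is special, and all unspecified choices are uniform.

| Class | Observation | Probability |
|---|---|---|
| $j$ | a *link* $\{j,l\}$, $l\ne j$ | $(1-2/L)/n$ |
| $j$ | an *exit* $(j,s)$ | $1/(nLd)$ |
| $j$ | a *pointer*: $d$ ordinary classes, including $j$ | $\xi/n$ |
| $s$ | a pointer: $d$ ordinary classes | $1/(2n)$ |
| $s$ | an exit $(j,s)$ | $\xi/n$ |

With the remaining probability, a class emits its own name.

Almost every pointer comes from a special class, and a good estimator simply gives up on the pointers. But a pointer is much likelier under one of its members than under any *single* special class. The MLE therefore assigns many pointers to their members. To restore the counts, it then mislabels about $L$ links per pointer.

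### C. Proofs

We may assume that $N$ is large. For Theorem 3 it suffices to show that, for a sufficiently large constant $C_0$ and all integers $(\ln N)^{C_0}\le L\le N$,
$$\mathbb EM(\hat\theta)\preceq LH+k/L^\gamma. \tag{1}$$
Indeed, we can then take $L=\lceil\max\{(\ln N)^{C_0},(k/H)^{1/(\gamma+1)}\}\rceil$.

#### 1) Trimming the likelihood ratios

The first lemma rests on counting disjoint improving transpositions, a device also used in [6].

**Lemma 1.** *There are functions $a_{jl},G_{jl}\ge0$, with $a_{jj}=0$ and $a_{jl}(x)\in\{0,A_{jl}(x)\}$, and numbers $\eta_l>0$ with $\sum_l\eta_l\lesssim H$, such that:*

1. *the expected number of mismatches $i$ of $\hat\theta$ with $a_{c(i)\hat\theta(i)}(X_i)=0$ is $\lesssim H$;*
2. *$nP_j\{a_{jl}>0,\ G_{jl}\le g\}\le g$ for all $g\ge0$;*
3. *$n\sum_j\int a_{jl}G_{jl}\,dP_j\le\eta_l/e$.*

*Proof.* Give $[k]\times\mathcal X$ the measure $\mu=n\sum_j\delta_j\otimes P_j$, of mass $N$. Call $(j,x)$ and $(l,x')$ *twins* if $j\ne l$ and $p_l(x)p_j(x')\ge p_j(x)p_l(x')$.

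Consider symmetric $[0,1]$-valued functions $y$, supported on twin pairs, whose degrees $\int y(\cdot,z)\,\mu(dz)$ are at most $1$. Choose one whose total integral $Y$ is within $1/(2N)$ of the supremum.

Join pairs of labeled observations independently with probability $y/4$. Given an edge and its two observations, the expected number of other edges touching it is at most $1/2$. So at least $Y/16$ edges are isolated in expectation. Swapping labels along any set of isolated edges gives weight at least $1$. Hence $Y\lesssim H$.

Call a point *tame* if its degree is at most $1/2$. The other points have measure at most $2Y$. Adding $(1-y)/(2N)$ on tame twin pairs keeps $y$ admissible, so these pairs have measure at most $Y+1$. Let $\tau_l$ be the measure of those whose first member has class $l$, and put $\eta_l=e(\tau_l+1/k)$.

For $j\ne l$, let $a_{jl}(x)=A_{jl}(x)$ if $(j,x)$ and $(l,x)$ are both tame, and $a_{jl}(x)=0$ otherwise. Put
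$$G_{jl}(x)=nP_j\{x':(j,x')\text{ is tame},\ A_{jl}(x')\ge A_{jl}(x)\}.$$
Part 2 is the usual property of a $p$-value. Since $A_{jl}\,dP_j\le dP_l$, the left side of part 3 is at most $\tau_l$.

For part 1, let $W(\theta)$ count the $i$ for which $(\theta(i),X_i)$ is not tame. Since $w(\hat\theta)\ge1$,
$$W(\hat\theta)\le\ln Z+\ln\sum_\theta\frac{w(\theta)}Ze^{W(\theta)}.$$
The sum is a posterior mean, so its expectation is $\mathbb Ee^{W(\theta^*)}\le e^{2(e-1)Y}$. By Jensen's inequality, $\mathbb E[W(\hat\theta)+W(\theta^*)]\lesssim H$. ∎

A *configuration* $\omega$ gives each class $j$ a *state* $\omega_j$, which is either an $n$-tuple of observations or the symbol $\partial$ (deleted). Each observation $x$ in $\omega_j$ with $a_{jl}(x)>0$ gives an *arc* $j\to l$ of *weight* $a_{jl}(x)^\beta$, where
$$\beta=4+2\log_{3/2}n .$$
This arc also carries the numbers $a=a_{jl}(x)$ and $G=G_{jl}(x)$. Let $b_{jl}$ be the total weight of the arcs $j\to l$. Write $\omega^{j\leftarrow x}$ for $\omega$ with the state of $j$ replaced by $x$, and $X^S$ for the data with the classes in $S$ deleted.

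#### 2) Deleting few classes

Let $\mathcal E$ be the event that all $A_{c(i)l}(X_i)\le N^3$. By Markov's inequality, $\Pr(\mathcal E^c)\le1/N$.

**Lemma 2.** *Let $K$ be a sufficiently large constant times $\ln^2N$. There is a random set $S$ of classes with $\mathbb E|S|\preceq H$ such that, in $X^S$, some $g\in[1,e^K]^k$ satisfies $1+bg\le(1+1/N)g$ coordinatewise.*

*Proof.* Off $\mathcal E$, take $S=[k]$.

*Step 1: a permanent.* A *partial matching* is a map $\theta:[N]\to\{0\}\cup[k]$ taking each nonzero value at most $n$ times. Put $U=\theta^{-1}(0)$, and extend $w$ by giving each $i\in U$ the factor $N^{-2}$. Let $Z'$ be the total weight of all partial matchings.

Fix $U$ and class counts $(m_j)$, and let $(m_j^*)$ be the true counts outside $U$. Consider the sum of $\prod_{i\notin U}A_{c(i)\theta(i)}(X_i)$ over assignments with counts $(m_j)$, divided by the same sum for $(m^*_j)$. The denominator is at most $Z$. The quotient is a symmetric likelihood ratio of two mixtures, multiplied by $\prod_j m_j^*!/m_j!\le n^{|U|}$. Its mean is therefore at most $n^{|U|}$.

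There are at most $k^{|U|}$ count vectors. Hence $\mathbb E[Z'/Z]\le\sum_UN^{-|U|}\le e$, and $\mathbb E\ln Z'\le H$.

Let $e_j$ be the number of observations that $\theta$ moves out of class $j$, and let $\operatorname{ex}(\theta)=\sum_j(e_j-1)_+$. Balance the error graph by adding $n-|\theta^{-1}(j)|$ arcs $0\to j$ for each $j$. Every balanced set of arcs defines a partial matching, and each partial matching arises at most $2^{|U|}$ times. Complementary sets have weights with product $w(\theta)$. Theorem 2 and the AM–GM inequality give
$$(3/2)^{\operatorname{ex}(\theta)}\sqrt{w(\theta)}\le2^{|U|}Z'. \tag{2}$$

Put $r=\log_{3/2}n$ and $\zeta=2^{-r}N^{-1-\beta/2}$. Define an $N\times N$ matrix by $C_{ii}=1$ and
$$C_{ii'}=\zeta+A_{c(i)c(i')}(X_i)^{\beta/4}\,\mathbf 1\{c(i)\ne c(i')\}\qquad(i\ne i').$$
Expand $\operatorname{per}C$, letting $U$ be the set of rows that use $\zeta$. Each partial matching arises from at most $|U|!\prod_j e_j!\le N^{|U|}n^{\operatorname{ex}(\theta)}$ terms. Each such term equals $\zeta^{|U|}(N^{2|U|}w(\theta))^{\beta/4}$. Raising (2) to the power $r$ and using $\beta/4=1+r/2$, we get $\operatorname{per}C\le(Z')^{r+1}$. Thus $\mathbb E\ln\operatorname{per}C\preceq H$.

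*Step 2: duality.* Let $F\ge0$ have zero diagonal, with $i$th row sum and $i$th column sum both equal to $f_i\le1/3$. The function $-\frac12x\ln x+(1-x)\ln(1-x)$ is concave on $[0,1/3]$ and vanishes at $0$, so it is subadditive there. Theorem 1, applied to $F+\operatorname{diag}(1-f_i)$, therefore gives
$$\sum_{i\ne i'}F_{ii'}\ln(C_{ii'}^2f_i/F_{ii'})\le2\ln\operatorname{per}C .$$
By homogeneity, the same holds for $f_i\le1$ with $6$ in place of $2$.

For $y\in\mathbb R^N$, put $\delta_i=\big(\ln\sum_{i'\ne i}C_{ii'}^2e^{y_{i'}-y_i}\big)_+$. Then $\sum_i\delta_i$ is the maximum of
$$\sum_{i\ne i'}F_{ii'}\big[\ln(C_{ii'}^2f_i/F_{ii'})+y_{i'}-y_i\big]$$
over all $F\ge0$ with row sums $f_i\le1$. This expression is concave in $F$ and affine in $y$. By the minimax theorem, some $y$ has $\sum_i\delta_i\le1+6\ln\operatorname{per}C$.

*Step 3: rounding.* The numbers $q_{ii'}=C_{ii'}^2e^{y_{i'}-y_i-\delta_i}$, for $i'\ne i$, have row sums at most $1$. If $q_{ii'}\ge3/5$, draw an arrow $i\to i'$ with multiplier $e^{2\delta_i}q_{ii'}$. Each component of the arrow graph has at most one cycle. Delete vertices as follows.

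- In a component with total $\delta$ above $1/20$, first break the cycle, if there is one. Then repeatedly choose a deepest-ending directed path with total $\delta$ above $1/20$, and delete its last vertex. The chosen paths are disjoint, so this uses at most $40\sum_i\delta_i$ deletions in all.
- In any other component, break the cycle if its multipliers have product above $1$. Such a cycle has $C$-weight at least $1/2$. These cycles are disjoint, so there are at most $\log_{3/2}\operatorname{per}C$ of them.

Now every remaining $\delta_i$ is at most $1/20$. Let $\rho_i$ be the largest product of multipliers along a walk of remaining arrows from $i$, including the empty walk. Then $1\le\rho_i\le3/2$. Summing over the remaining $i'\ne i$,
$$e^{2\delta_i}\sum_{i'}q_{ii'}^2\rho_{i'}\le\rho_i .$$
If $i$ has no remaining arrow, this follows from $e^{1/10}\cdot\frac35\cdot\frac32<1$. Otherwise it follows from $q^2+\frac32(1-q)^2\le q$ for $\frac35\le q\le1$.

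So $\psi_i=e^{2y_i}\rho_i$ satisfies $\sum_{i'\ne i}C_{ii'}^4\psi_{i'}\le\psi_i$ on the remaining vertices. Since $C_{ii'}\ge\zeta$, also $\max\psi/\min\psi\le2\zeta^{-4}$ there.

Let $S$ consist of the classes of the deleted vertices. Rescale so that $\min\psi=N^{3\beta+2}$. Put $g_j=1+\sum_{c(i)=j}\psi_i$ for $j\notin S$, and $g_j=1$ for $j\in S$. Then $b(g-\mathbf 1)\le g-\mathbf 1$, and on $\mathcal E$ also $b\mathbf 1\le(g-\mathbf 1)/N$. ∎

Call paths *disjoint* if no class is the tail of arcs in two of them. Let $T(\omega)$ be the largest number of disjoint paths with $L$ arcs and weight at least $e^{-4K}$. We claim that
$$\tfrac3{4L}\mathbb EM(\hat\theta)-\mathbb ET(X^S)\preceq H. \tag{3}$$

In the error graph of $\hat\theta$, mark one arc of each cycle, each arc with $a=0$, and each arc whose tail $j$ lies in $S$ or has $e_j\ge2$. By Lemmas 1 and 2 and by (2), the number $r$ of marks has $\mathbb Er\preceq H$. Cut the unmarked arcs into $s\ge(M(\hat\theta)-r)/L-r$ disjoint paths with $L$ arcs, and at most $r$ shorter paths.

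On $\mathcal E$, each of these pieces and each marked arc has $\sum\beta\ln A\le K+1$; for the pieces this follows from Lemma 2. The total is nonnegative. Hence at most $s/4+r/2$ of the $s$ paths have log-weight below $-3(K+1)$. This proves (3).

#### 3) Potentials and a tilted measure

Put $\lambda=1/L$. Define the *potentials* $h$ and $u=\ln h\ge0$ of a configuration by
$$h_j=\big(1+(bh)_j\big)^{1-\lambda}. \tag{4}$$
In terms of $u$, the right side is a monotone contraction in the sup norm. So the solution is unique, and it lies between any subsolution and any supersolution. By Lemma 2, $eg$ is a supersolution for $X^S$.

Give an arc $j\to l$ the probability $Q=\text{weight}\cdot h_l/(1+(bh)_j)$ and the *cost* $-\ln Q$. A walk $j_0,\dots,j_r$ has
$$\text{cost}=-\ln(\text{weight})+u_{j_0}-u_{j_r}+\tfrac\lambda{1-\lambda}\textstyle\sum_{i<r}u_{j_i}. \tag{5}$$
At each step, *the chain* is killed with probability $\lambda$. Otherwise it follows each arc with probability $Q$, and dies with the leftover probability. It visits at most $L$ classes in expectation. Define
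$$\Phi=\frac{\sum_lh_l}{ke^{K+1}},\qquad\operatorname{load}_j=\frac{\sum_lh_l\Pr_l(\text{the chain visits }j)}{ke^{K+1}} .$$
Then $\Phi(X^S)\le1$ and $\sum_j\operatorname{load}_j\le L\Phi$.

Let $\ell_1=\lceil7K\rceil$. Call a path with $\ell_1$ arcs *exceptional* if $\prod(aG/\eta_{\rm head})\ge e^{-6K}$. Let $T'$ be the largest number of disjoint exceptional paths. By Lemma 1(3), $\mathbb ET'(X^S)\le ke^{6K-\ell_1}\le1$.

The set $S$ depends on all the data, which obstructs resampling arguments. We remove this dependence by a change of measure. Put $\Psi=\kappa T-T'-\Phi$, where $\kappa\le1$ is an inverse power of $\ln N$ chosen below.

Consider the $2^k$ product measures $\pi=\bigotimes_j\pi_j$ in which each $\pi_j$ is either $\delta_\partial$ or $(1-\frac1N)P_j^{\otimes n}+\frac1N\delta_\partial$. Choose one that maximizes $\mathcal N=\int e^\Psi d\pi$. Let $\nu$ have density $f=e^\Psi/\mathcal N$ with respect to $\pi$.

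Taking all factors of the second kind shows that $\mathcal N\ge\frac14\mathbb E[N^{-|S|}e^{\Psi(X^S)}]$. By Jensen's inequality and (3), either $\mathbb EM(\hat\theta)\preceq LH$ and (1) holds, or $\ln\mathcal N\ge\kappa\,\mathbb EM(\hat\theta)/(2L)\ge2\kappa$. Assume the latter. Since $\ln\mathcal N\le\mathbb E_\nu\Psi$,
$$t:=\mathbb E_\nu T\ge\frac{\mathbb EM(\hat\theta)}{2L}\ge2,\qquad\mathbb E_\nu(T'+\Phi)\le\kappa t. \tag{6}$$
The event $\Omega=\{\Phi\le N^2\}$ has $\nu(\Omega^c)\le1/N$, and $u\le2K$ on $\Omega$. From now on, expectations are under $\nu$.

Let $V(s,\alpha)$ be the set of last vertices of paths with $s$ arcs and cost at most $\alpha$. Put
$$L_0=\lfloor L/(10^4K)\rfloor,\quad R=\lceil\log_2N\rceil,\quad\ell=\lfloor L_0/(4R)\rfloor,\quad\sigma=1/(100R).$$
On $\Omega$, a path counted by $T$ costs at most $10K$, by (5). So at most $L/10$ of its subpaths with $L_0$ arcs cost more than $1/100$. It follows that $\mathbb E_\nu|V(L_0,1/100)|\ge Lt/4$.

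The sets $V(L_0-3r\ell,\,1/100+r\sigma)$ increase with $r=0,\dots,R$. Their expected sizes cannot more than double at every step. So we can fix $s\in[\ell,L_0]$ and $\alpha\le1/50-\sigma$ such that
$$v:=\mathbb E_\nu|V(s+2\ell,\alpha)|\ge Lt/4,\qquad\mathbb E_\nu|V(s-\ell,\alpha+\sigma)|\le2v. \tag{7}$$
By (6), it remains to prove that $v\preceq LH+k/L^\gamma$.

Let $\varphi(j)$ be the head of the arc from $j$ with $Q\ge0.9$, if there is one. Paths of cost at most $1/50$ follow $\varphi$. Put
$$V^+=V(s,\alpha+\sigma),\qquad\Delta=|V^+|-|\varphi(V^+)| .$$
Thus $\Delta$ bounds the number of classes in $V^+$ where $\varphi$ is undefined. It also bounds the number of classes with two or more $\varphi$-preimages in $V^+$.

The quantity $|V|-|\varphi(V)|$ increases with the set $V$, and $V(s'+1,\alpha+\sigma)\subseteq\varphi(V(s',\alpha+\sigma))$. Summing over $s-\ell\le s'<s$ gives
$$\mathbb E_\nu\Delta\le2v/\ell\preceq v/L. \tag{8}$$

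#### 4) Resampling a class

Let $x$ be a possible state of $j$, with weight vector $b(x)$. A *runway* of $x$ is a path with $\ell$ arcs that starts with an arc of $x$ and continues in $\omega$. Its cost is computed with the potentials of $\omega$, using the denominator $1+b(x)h$ for the first arc.

For $\varepsilon\le\sigma$, the *window* $W_j(\omega,\varepsilon)$ consists of the states $x$ that satisfy
$$|(1-\lambda)\ln(1+b(x)h)-u_j|\le\varepsilon$$
and have a runway of cost at most $\alpha+\varepsilon$. This runway is unique. Put $\Gamma=12L/\ell\preceq1$.

**Lemma 3.** *Let $\omega,\omega'$ have potentials $u,u'$.*

*(a) Suppose $\|u-u'\|_\infty\le\delta$. A path with at most $L$ arcs, whose tails have the same states in both configurations, changes cost by at most $4\delta$. A state in $W_j(\omega,\varepsilon)$ whose runway avoids the changed classes other than $j$ lies in $W_j(\omega',\varepsilon+4\delta)$. If only class $i$ changes, each probability of visiting $i$ changes by at most $4\delta$.*

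*(b) If only class $j$ changes, every coordinate of $u'-u$ lies between $0$ and $u'_j-u_j$.*

*(c) Suppose the classes in a set $I$ receive new states in their windows $W_i(\omega,\varepsilon)$, where $\Gamma\varepsilon\le1$. Suppose the new runways avoid $I$ after their first vertex, and $\operatorname{load}_i(\omega)\le1$ for $i\in I$. Then $\|u-u'\|_\infty\le\Gamma\varepsilon$ and $f(\omega')\ge e^{-3|I|}f(\omega)$.*

*Proof.* (a) By (5), the cost of a walk with $r$ arcs changes by at most $2\delta+2\lambda r\delta$. The same bound holds for runways. For the last claim, sum over walks stopped at their first visit to $i$, and use that the chain takes at most $L$ steps in expectation.

(b) Treat $u_j$ as a boundary value in (4). Adding a positive constant to a solution gives a supersolution at every other class. Now use monotonicity.

(c) Let $\chi_l$ be the probability that the chain of $\omega$, started at $l$, visits $I$. Put $z=\Gamma\varepsilon$. Outside $I$, concavity shows that $h(1+z\chi)$ is a supersolution, and Jensen's inequality shows that $he^{-z\chi}$ is a subsolution.

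Now let the chain leave $i\in I$ through its new state. It is killed along the runway with probability at least $0.9(1-(1-\lambda)^\ell)\ge4/\Gamma$. So the two required inequalities at $i$ follow from
$$e^\varepsilon\big(1+z(1-4/\Gamma)\big)\le1+z,\qquad\varepsilon+z(1-4/\Gamma)\le z .$$
Thus $he^{-z\chi}\le h'\le h(1+z\chi)$. In particular, $\Phi$ rises by at most $\sum_{i\in I}\operatorname{load}_i$. Each of $T,T'$ changes by at most $|I|$. ∎

Parts (a) and (b) also apply when the equation at $j$ is replaced by a prescribed value of $u'_j$.

Put $\varepsilon_r=\sigma(10\Gamma)^{r-4}$ for $0\le r\le4$. Partition $[0,2K]$ into $R_0\preceq1$ intervals of length at most $\varepsilon_0$, called *cells*.

Call $j$ *settled* in $\omega$ if
$$\omega\in\Omega,\qquad j\in V(s,\alpha),\qquad\omega_j\in W_j(\omega,0),\qquad\operatorname{load}_j\le1 .$$
Call $j$ *recurrent* if the chain returns to $j$ with probability above $1/10$, and *transient* otherwise.

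Given the other states $\omega_{-j}$, partition the states that make $j$ settled according to the cell of $u_j$ and according to recurrence. There are at most $2R_0$ parts. Let $\mathcal A_j$ be the part containing $\omega_j$, and put $\mathsf p_j=\pi_j(\mathcal A_j)$. By Lemma 3,
$$\mathcal A_j\subseteq W_j(\omega,\varepsilon_1),\qquad\text{and $f$ varies by a factor of at most $e^3$ over }\mathcal A_j. \tag{9}$$

If a set $\mathcal B$ of states depends only on $\omega_{-j}$ and the cell of $u_j$, then
$$\mathbb E_\nu\frac{\mathbf 1\{\omega\in\Omega,\ \omega_j\in\mathcal B\}}{\pi_j(\mathcal B)}\le eR_0. \tag{10}$$
Indeed, $f(\omega)\le e^{1+\Psi(\omega^{j\leftarrow\partial})}/\mathcal N$. By the maximality of $\mathcal N$, the right side has $\pi$-integral at most $e$. Now integrate over $\omega_j$, one cell at a time.

Call a settled class $j$ *regular* if it has at most one $\varphi$-preimage in $V^+$ and
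$$\mathsf p_j\ge N^{-3},\qquad\pi_j(W_j(\omega,\varepsilon_3))\le D\mathsf p_j ,$$
where $D$ is a power of $\ln N$ chosen below. We bound the expected number of failures of each condition.

- The preimage condition fails for at most $2v/\ell$ classes, by (8).
- The bound $\mathsf p_j\ge N^{-3}$ fails for at most one settled class, by (10).
- The last condition fails for $\lesssim R_0v/D$ settled classes. To see this, fix $\omega_{-j}$ and a part $\mathcal A$ containing a violating state. By Lemma 3, every state in that state's window gives $j\in V^+$ and $f\ge e^{-6}\sup_{\mathcal A}f$. Hence $\int_{\mathcal A}f\,d\pi_j\le e^6D^{-1}\int f\,\mathbf 1\{j\in V^+\}\,d\pi_j$. Now sum and use (7).

Also, by (6) and (7), at most $4\kappa v$ classes have load above $1$ in expectation.

Call an arc $i\to j$ *good* if $i$ and $j$ are regular, the arc starts a path with $\ell+1$ arcs and cost at most $\alpha$, and
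$$G\,\mathsf p_j\le\eta_j\,\mathsf p_i. \tag{11}$$

For each vertex of $V(s+2\ell,\alpha)$, fix a witnessing path. Its *segment* is the part between positions $s$ and $s+2\ell_1$. These paths follow $\varphi$ and have distinct ends, so they differ at every position. Hence a class lies on at most $2\ell_1+1$ segments.

Call a segment *clean* if all its classes are regular and neither of its halves is exceptional. At most $(2\ell_1+1)\ell_1T'$ segments have an exceptional half. On $\Omega$, the classes of a segment are settled unless their load exceeds $1$. Choose $D$ and $1/\kappa$ to be large powers of $\ln N$, and then choose $C_0$ large. The preceding estimates give
$$\mathbb E_\nu[\text{number of clean segments}]\ge v/2. \tag{12}$$

*Each half of a clean segment contains a good arc.* Indeed, (5) gives $\prod a\ge e^{-3K}$ along the half, so $\prod(G/\eta_{\rm head})<e^{-3K}\le N^{-3}$. The product of the ratios $\mathsf p_{\rm head}/\mathsf p_{\rm tail}$ telescopes to at most $N^3$. So some arc satisfies (11).

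#### 5) Counting collisions

The next lemma is a switching argument. It resamples two classes so that their paths merge, and compares the outcome with (8).

**Lemma 4.** *(a) The expected number of good arcs $i\to j$ for which the chain from $j$ visits $i$ with probability at least $1/20$ is $\preceq LH$.*

*(b) For $\varpi>0$, the expected number of good arcs $i\to j$ with $\mathsf p_j\le\varpi$ is $\preceq LH+\sqrt{\varpi kv/L}$.*

*Proof.* Fix one of the two families of arcs. For $i$ settled in $\omega$, an *offer from $i$ to $j$* is a state $x\in\mathcal A_i$ such that $\omega^*=\omega^{i\leftarrow x}$ has an arc $i\to j$ in the family. Then $\mathsf p_i(\omega^*)=\mathsf p_i(\omega)$ and $\|u^*-u\|_\infty\le\varepsilon_0$.

Let $o_{ij}$ be the $\pi_i$-measure of the offers divided by $\mathsf p_i$, and let $o_{ij}=0$ if $i$ is not settled. By (9), it suffices to bound $\mathbb E_\nu\sum_{i,j}o_{ij}$.

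*Single offers are small.* Prescribe for $u_j$ the left endpoint of its cell, and solve (4) at the other classes. Let $\mathcal B_j$ be the window of tolerance $\varepsilon_1$ for these potentials. Let $\mathcal B_{ji}\subseteq\mathcal B_j$ consist of the states whose runway avoids $i$. These sets depend only on $\omega_{-j}$ and the cell.

If there is an offer from $i$ to $j$, Lemma 3 gives $\omega_j\in\mathcal B_{ji}\subseteq W_j(\omega^*,\varepsilon_2)$. By regularity, $\pi_j(\mathcal B_{ji})\le D\mathsf p_j(\omega^*)$. Then (11) and Lemma 1(2) give
$$o_{ij}\le D\eta_j\,\frac{\mathbf 1\{\omega\in\Omega,\ \omega_j\in\mathcal B_{ji}\}}{\pi_j(\mathcal B_{ji})}.$$

At most $2\ell$ classes $i\ne j$ have $\pi_j(\mathcal B_{ji})<\pi_j(\mathcal B_j)/2$. By (10), their offers contribute $\preceq L\sum_j\eta_j\preceq LH$ in total. Discard these offers. The remaining ones satisfy
$$o_{ij}\le q_j:=2D\eta_j\frac{\mathbf 1\{\omega\in\Omega,\ \omega_j\in\mathcal B_j\}}{\pi_j(\mathcal B_j)},\qquad\mathbb E_\nu\sum_jq_j\preceq H. \tag{13}$$

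For (a), Lemma 3(a) shows that the chain of $\omega$ visits $i$ from $j$ with probability at least $1/40$. Each $j$ has at most $40L$ such classes $i$, so (13) proves (a).

For (b), put $O_j=\sum_io_{ij}$. If $O_j>0$, then $\omega_j\in\mathcal B_j$ and $\pi_j(\mathcal B_j)\le2D\varpi$. So (10) gives
$$\mathbb E_\nu|\{j:O_j>0\}|\preceq\varpi k. \tag{14}$$

*Two offers make a collision.* For each settled $i$, fix a path witnessing $i\in V(s,\alpha)$ in $\omega$. Say that $i$ and $i'$ *conflict* if one of them lies on the other's witnessing path or current runway. This includes $i=i'$. By (13),
$$\sum_{i,i'\text{ not in conflict}}o_{ij}o_{i'j}\ge O_j(O_j-3Lq_j)_+ . \tag{15}$$

Take offers $x,x'$ to $j$ from classes $i,i'$ that do not conflict. Let $Y$ be $\omega$ with both offers installed. After their first arcs, both new runways follow the runway of $j$, which avoids $i$ and $i'$. Lemma 3(c) gives $\|u^Y-u\|_\infty\le\Gamma\varepsilon_1$ and $f(Y)\ge e^{-6}f(\omega)$.

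Let $\mathcal I_j(Y)$ be the set of classes that, in $Y$, belong to $V(s,\alpha+\varepsilon_2)$ and have an arc to $j$ of cost at most $\alpha+\varepsilon_2$. It contains $i$ and $i'$, so $j$ is counted by $\Delta(Y)$.

We claim that $|\mathcal I_j(Y)|\le3$. Let $l$ be another member. If its witnessing path avoided $i$ and $i'$, then $l$ and $i$ would be two $\varphi$-preimages of $j$ in $V^+(\omega^*)$, contrary to regularity. So that path passes through $i$ or $i'$, and hence through $j$. Thus $l$ is the unique predecessor of $j$ on a $\varphi$-cycle. Consequently, $(Y,j)$ allows at most six ordered pairs $(i,i')$.

It remains to integrate out the old states. Let $\mathcal C_i$ consist of the states in $W_i(Y,\varepsilon_2)$ whose runway avoids $i'$. This set depends only on $(Y,i,i')$. By Lemma 3(a),
$$\omega_i\in\mathcal C_i\subseteq W_i(\omega^*,\varepsilon_3).$$
Regularity gives $\mathsf p_i(\omega)\ge\pi_i(\mathcal C_i)/D$, and the same holds for $i'$. So, for fixed $Y$, the integral of $1/(\mathsf p_i\mathsf p_{i'})$ over the admissible old states is at most $D^2$.

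By Fubini's theorem, (15) and (8),
$$\mathbb E_\nu\sum_j(O_j-3Lq_j)_+^2\le6e^6D^2\,\mathbb E_\nu\Delta\preceq v/L .$$
The Cauchy–Schwarz inequality, with (13) and (14), proves (b). ∎

#### 6) Proof of the mismatch bounds

Each good arc lies on at most $2\ell_1+1$ segments. So (12) and Lemma 4(b), with $\varpi=1$, give $v\preceq LH+\sqrt{kv/L}$. Hence $v\preceq LH+k/L$, which proves (1) for $n=1$.

The next lemma is the only place where a second observation is used.

**Lemma 5.** *If $n\ge2$, then $\mathbb E_\nu\sum_j\mathsf p_j\preceq v/L$, where the sum is over settled transient classes.*

*Proof.* Fix $\omega_{-j}$ and a transient part $\mathcal A$ of measure $\mathsf p$. Every state in $\mathcal A$ has a *dominant* observation, carrying an arc with $Q\ge0.98$. Split the $n$ coordinates into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

Let $x\in\mathcal A$ be dominant in the first block, and let $x'\in\mathcal A$ be dominant in the second. Form a state $y$ from the first block of $x$ and the second block of $x'$. By exchangeability and independence, the states formed in this way have measure at least $\mathsf p^2/7$.

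Work with the potentials $h$ of $\omega^{j\leftarrow x}$. Let $\chi$ give the probabilities of visiting $j$, and put $\Sigma=1+b(x)h$. By transience and Lemma 3(a,b),
$$1+b(x')h\le1.01\Sigma,\qquad b(x)(h\chi)\le0.11\Sigma,\qquad b(x')(h\chi)\le0.11\Sigma .$$
Moreover, each of the two dominant arcs contributes at least $0.97\Sigma$ to $b(y)h$.

It follows that $1+b(y)h\ge\Sigma$ and $1+b(y)(h+2h\chi)\le3\Sigma$. So $h$ is a subsolution and $h(1+2\chi)$ is a supersolution for $Y=\omega^{j\leftarrow y}$. This has three consequences.

- $\Phi$ rises by at most $2$, so $f(Y)\gtrsim\sup_{\mathcal A}f$.
- Both dominant arcs have $Q\ge0.3$ in $Y$, so $\varphi(j)$ is undefined.
- By (5) and Lemma 3(b), the cost of a path witnessing $j\in V(s,\alpha)$ rises by at most $2\lambda L_0\ln3\le\sigma$. So $j\in V^+(Y)$.

Thus $\mathsf p\int_{\mathcal A}f\,d\pi_j\lesssim\int f\,\mathbf 1\{j\in V^+,\ \varphi(j)\text{ undefined}\}\,d\pi_j$. Sum over parts and classes, and use (8). ∎

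Let $n\ge2$. By Lemma 5, we can choose $\varpi\preceq1/L$ such that, in expectation, at most $v/4$ segments contain a settled transient class with $\mathsf p_j>\varpi$. Consider any other clean segment. Let $l$ be the head of a good arc in its first half, and let $i\to j$ be a good arc in its second half.

If $l$ is transient, the first arc is counted by Lemma 4(b). Suppose instead that $l$ is recurrent. The chain from $l$ follows the segment to $j$ with probability at least $0.97$. So the chain from $j$ visits $l$ with probability at least $0.07$, and visits $i$ with probability at least $0.07\cdot0.97>1/20$. The second arc is then counted by Lemma 4(a).

By (12), $v\preceq LH+\sqrt{kv}/L$, and hence $v\preceq LH+k/L^2$. This proves (1) and Theorem 3. ∎

*Proof of Corollary 1.* Let $\tilde\theta$ be an optimal estimator. Give each $\theta\in[k]^N$ the mass $N^{-2r}$, where $r$ is its Hamming distance from $\tilde\theta$. The total mass is at most $(1+k/N^2)^N\le e$. Entropy is at most cross-entropy, so $H\le2+2M^*\ln N$. ∎

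#### 7) Proof of Theorem 4

Use the example of Subsection III-B. Direct each link from its true class to its other endpoint. Call pointers from ordinary classes, and exits from special classes, *stray*. The number $J$ of stray observations has $\mathbb EJ=\xi k$ and $\mathbb EJ^2\lesssim(\xi k)^2$. Since $L\le k^{1/12}$, we have $\xi kL\ln k\lesssim m$.

*A good estimator.* Assign names to their classes and exits to their ordinary classes. Set the pointers aside, and label them arbitrarily at the end. Assign links to their endpoints so as to minimize the $\ell^1$ deviation of the ordinary counts from $n$.

The true assignment of the links has deviation at most $J$. So the wrongly assigned links decompose into at most $J$ directed paths and some directed cycles.

The expected number of directed paths with $r$ links is at most $k(1-2/L)^r$. Hence the length of the longest path has second moment $\lesssim(L\ln k)^2$. The expected number of links on cycles is at most $2\sum_{r\ge2}(1-2/L)^r\le L$. Therefore
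$$M^*\lesssim m+\xi kL\ln k+L\lesssim m .$$

*The likelihood.* Moving a pointer from a special class to one of its members multiplies the likelihood by $2\xi B/d$. Moving an exit to its special class multiplies it by $\xi Ldm/B$. The product of these factors is $2L>1$. The count constraints force the net numbers of the two moves to agree. So every MLE maximizes the number of pointers assigned to ordinary classes, among matchings of positive likelihood.

*Many pointers can be moved.* With probability at least $1/2$, at least $m/3$ special classes emit a pointer. On this event, process $\lfloor m/6\rfloor$ of these pointers in turn.

For each pointer, run a breadth-first search along links, starting from its members and ignoring previously discovered classes. Examine at most $\tau=\lfloor Ld/100\rfloor$ classes, and discover at most $Ld$. Stop with success on finding an exit to a special class that emitted a pointer and was not reached by an earlier success. Over all searches, at most $B/(6L)$ classes are discovered.

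With probability at least $1-1/L$, the queue starts with at least $d/2$ classes. Until the discovery limit is reached, each examination adds stochastically at least $\operatorname{Bin}(n,(1-4/L)/n)$ classes. This law has mean $1-4/L$ and variance at most $4d/L$.

Over $\tau$ steps, the corresponding random walk has mean loss at most $d/25$ and variance at most $d^2/25$. By Kolmogorov's inequality, the search succeeds or completes $\tau$ examinations with probability at least $1/2$. Each examination succeeds with conditional probability at least $1/(12Ld)$. So each search succeeds with probability $\gtrsim1$, and the number $F$ of successes has $\mathbb EF\ge c_1m$ for a constant $c_1>0$.

Shift the labels along these $F$ disjoint routes. Then redistribute the remaining special pointers among the special classes to restore the counts. The result is a matching of positive likelihood. Hence every MLE assigns at least $F$ pointers of special origin to ordinary classes.

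*Most of these moves are long.* From each such pointer, follow its cycle in the error graph until the first arc that is not a link. That arc is an exit or a stray pointer. The resulting runs of links are disjoint.

Fix a constant $\varepsilon>0$, and let $L\ge1/\varepsilon$. Consider the special pointers from which a class emitting an exit can be reached in fewer than $\varepsilon L$ links. Their expected number is at most $\frac m2\cdot d\lceil\varepsilon L\rceil/(Ld)\le\varepsilon m$. Thus
$$\mathbb EM(\hat\theta)\ge\varepsilon L\,(c_1m-\varepsilon m-\xi k)\gtrsim mL$$
for $\varepsilon=c_1/4$ and $L_*$ large. Since $m$ is of order $k/L^{\gamma+1}$, the theorem follows. ∎
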